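# The Largest Epsilon That Bounds the Advantage in Approximating Independent Log-Concave Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laud and Pankova proposed sufficient conditions on the $\epsilon$ of differential privacy (DP), taken w.r.t. the $\ell_\infty$-norm, for an attacker to gain at most $\delta$ in the probability of approximating $n$ independent attributes. We give a necessary and sufficient condition when the priors are log-concave, as uniform and normal priors are. We show that the worst case over all $\epsilon$-DP mechanisms is the Laplace mechanism applied to a maximum of $2n$ shifted signed coordinates. This holds for every location and precision of the guess, and for both an increase and a decrease of the attacker's belief. The resulting $\epsilon$ can exceed the earlier one by a factor of order $n$. For an attacker who needs to approximate just one of the attributes, we obtain bounds that are exact when the priors are symmetric about the guess.

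## 1 Introduction

A data owner is more likely to have an opinion on how well an attacker may guess a record than on the value of $\epsilon$. Laud and Pankova [12] showed how to turn the first kind of requirement into the second. Any slack in such a conversion becomes unnecessary noise, so we would like to know the largest $\epsilon$ that meets the requirement.

Consider $n$ attributes, each uniform on $[-1,1]$. The attacker bets that all of them lie within $r$ of zero, where $r^n=1/2$, and we want the probability of this event to stay between $0.4$ and $0.6$. The main theorem of [12] never allows more than $\epsilon\approx0.41\cdot2^{1/n}$. We will see that $\epsilon=n\log_2 1.2\approx0.26\,n$ is safe, and that the constant cannot be improved. The gap arises because every wrong input is treated as far from the correct ones, although in high dimension most inputs of both kinds lie near the boundary between them.

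In this paper, we remove the slack completely for independent log-concave priors. For an AND of approximations, we reduce the optimization over all mechanisms to an optimization of a ratio of one-dimensional integrals over $2n-1$ real parameters (Theorem 1). For normal priors, every stationary point of this problem is a global optimum. For identically distributed attributes symmetric about the guess, with a common precision, there is a closed formula. We then treat an OR of approximations (Theorem 2). Unlike [12], we need an assumption on the shape of the priors, and App. C shows that Theorem 1 fails without it.

## 2 Related Work

Lee and Clifton [13] proposed choosing $\epsilon$ from the attacker's posterior belief. Our starting point is the extension of this idea in [12] to DP over metric spaces [4]. Let $p$ be the prior mass of the box of correct guesses, and $q$ the mass of a larger concentric box of radius $a$. Theorem 1 of [12] prescribes
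$$\epsilon\le\frac1a\ln\Big(\frac{q-p}{p}\cdot\frac{p+\delta}{1-p-\delta}\Big),\tag{1}$$
and Theorem 2 there is an analogue for OR-events. The derivation of (1) needs $a$ to bound the distance between points of the two boxes. In comparisons we use (1) as printed, which is the more generous reading, and we always refer to the 2019 version.

Later work bounds reconstruction and attribute inference under several variants of DP [3, 7, 8, 11], and relates $\epsilon$ to posterior risk [2, 10, 15]. In particular, Swanberg et al. [18] bound the posterior success on one record by $e^\epsilon/(e^\epsilon-1+1/p)$, and extend this to many records. Such bounds treat all replacements of a record alike. In our setting they require multiplying $\epsilon$ by the diameter of the domain, which is infinite for normal priors. Mukherjee and Lokam [14] do use metric DP, but study mean squared reconstruction error. The coupling argument behind the Wasserstein mechanism [17] bounds the ratio of posterior to prior by $e^{\epsilon W}$, where $W$ is the $\infty$-Wasserstein distance between the prior and the prior conditioned on the event. This distance is infinite for a bounded box and a normal prior.

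The closest exact result that we know of is due to Ghosh and Kleinberg [6]. For one bit of a positively affiliated binary database under Hamming distance, they show that a noisy sum is the worst mechanism. We borrow their first step, which is to divide an arbitrary likelihood by the candidate worst one and obtain a monotone function. They finish with the FKG inequality. In our case the event is not monotone in the relevant order, and the worst mechanism depends on the prior, so we need a different argument (Lemma 4). The order itself is the familiar ordering along transport rays in Monge's problem. The one-dimensional facts in Lemma 1 are classical in nature; see [1] for related statements.

## 3 Guessing Advantage and Likelihoods

### 3.1 Definitions

The input $x\in\mathbb R^n$ consists of the attributes unknown to the attacker. Its prior $\mu$ is already conditioned on the attacker's other knowledge. We write $\|\cdot\|$ for the $\ell_\infty$-norm. Weighted versions of this norm are covered by rescaling the attributes.

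**Definition 1 (Differential privacy [4, 5]).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(x)\in Y]\le e^{\epsilon\|x-x'\|}\Pr[\mathcal M(x')\in Y]$ for all inputs $x,x'$ and all measurable sets $Y$ of outputs.

**Definition 2 (Guessing advantage [12]).** Let $A$ be the set of correct guesses and $p=\mu(A)$. The advantage of $A$ is at most $\delta$ if $|\Pr[x\in A\mid\mathcal M(x)\in Y]-p|\le\delta$ for every $Y$ of positive probability.

Equivalently, the inequality holds conditionally on almost every single output. Throughout, $\epsilon>0$ and
$$\int e^{\epsilon\|x\|}\,d\mu<\infty.\tag{2}$$
This holds for every $\epsilon$ if each attribute is bounded or normal.

### 3.2 From Mechanisms to Lipschitz Functions

Call a function $\ell>0$ *admissible* if $\ln\ell$ is $\epsilon$-Lipschitz. The likelihood $\ell(x)=\Pr[\mathcal M(x)\in Y]$ of an $\epsilon$-DP mechanism is admissible. If it is defined only on a subset of $\mathbb R^n$, we extend $\ln\ell$ with the same Lipschitz constant. By Bayes' rule, the posterior is
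$$\mathrm{Post}(\ell)=\frac{\int_A\ell\,d\mu}{\int\ell\,d\mu}.$$
Thus $\mathrm{Post}(\ell)-\lambda$ has the sign of $\int\ell\,(\mathbf 1_A-\lambda)\,d\mu$.

Conversely, let $v$ be $1$-Lipschitz, and let $\mathcal M_v$ output $v(x)$ plus Laplace noise of scale $1/\epsilon$. This mechanism is $\epsilon$-DP, and
$$2e^{-\epsilon y}\Pr[\mathcal M_v(x)\le y]\le e^{-\epsilon v(x)},$$
with equality for $y\le v(x)$. By dominated convergence, the posterior given $\mathcal M_v(x)\le y$ tends to $\mathrm{Post}(e^{-\epsilon v})$ as $y\to-\infty$. Large outputs give $\mathrm{Post}(e^{\epsilon v})$ in the same way. It remains to find the worst $v$.

## 4 Instantiation to Independent Attributes

Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, where $\mu_k$ has a log-concave density $f_k$. Let $A=\prod_kA_k$ with $A_k=[t_k^-,t_k^+]$ and $t_k^-<t_k^+$. Approximating $t_k$ with precision $r_k$ corresponds to $t_k^\pm=t_k\pm r_k$. We allow one endpoint of each $A_k$ to be infinite.

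Most of the work is done for *regular* densities. These are positive, twice continuously differentiable, and satisfy $-K\le(\ln f)''\le-1/K$ for some $K>0$. Normal densities are regular. The general case follows by approximation (App. B).

### 4.1 The Univariate Case

The idea is already visible for one bounded interval and a positive density. By continuity, there is $c\in A$ such that, under the measure $e^{-\epsilon|x-c|}d\mu$, the set $A$ takes up the same fraction $\lambda$ of both half-lines starting at $c$. On the right half-line, $\mathbf 1_A-\lambda$ then has integral zero and changes sign once, from positive to negative. For admissible $\ell$, the function $\ell(x)e^{\epsilon(x-c)}$ is nondecreasing, so
$$\int_c^\infty\ell\,(\mathbf 1_A-\lambda)\,d\mu\le0.$$
The left half-line is similar, and $\mathrm{Post}(\ell)\le\lambda$ follows.

In higher dimension, the half-lines will be replaced by polyhedral cells. To handle them, we need two more univariate facts.

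**Lemma 1.** Let $\nu$ have a positive log-concave density $f$ on $\mathbb R$.

(a) Let $I,I'$ be nondegenerate intervals whose corresponding endpoints are equal or differ by at most $c$. Then $\nu(\cdot\mid I)$ and $\nu(\cdot\mid I')$ have a coupling in which the two points are always within $c$ of each other.

(b) Let $I(s)=[c^--s,\,c^++s]$, where $c^-$ may be $-\infty$. Then $f(c^++s)/\nu(I(s))$ is nonincreasing on the set where $\nu(I(s))>0$. The mirror statement holds for the lower endpoint.

*Proof.* (a) Let $Q_I$ be the quantile function of $\nu(\cdot\mid I)$. It is nondecreasing in both endpoints of $I$, so $Q_{I'}\le Q_{I+c}$. Shift $\nu(\cdot\mid I+c)$ back by $c$. The result has density proportional to $f(x+c)/f(x)$ w.r.t. $\nu(\cdot\mid I)$. This ratio is nonincreasing, so $Q_{I+c}-c\le Q_I$. Exchanging $I$ and $I'$ gives $|Q_I-Q_{I'}|\le c$.

(b) The reciprocal equals $\int_0^{|I(s)|}f(c^++s-u)/f(c^++s)\,du$. Both the integrand and the range of integration are nondecreasing in $s$. $\square$

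### 4.2 The Multivariate Case: Splitting the Space into Cells

In this subsection, all $f_k$ are regular.

**Sides and cells.** A *side* is a finite endpoint of some $A_k$. Let $S$ be the set of sides, $k(j)$ the attribute of side $j$, and $\bar j$ the opposite side if there is one. Put $h_j(x)=x_k-t_k^+$ for an upper side and $h_j(x)=t_k^--x_k$ for a lower side, so that $A=\{x: h_j(x)\le0\ \forall j\}$. For a vector of *offsets* $\tau\in\mathbb R^S$, define
$$v_\tau(x)=\max_{j\in S}\,(h_j(x)+\tau_j),\qquad C_j=\{x: v_\tau(x)=h_j(x)+\tau_j\}.$$
The function $v_\tau$ is $1$-Lipschitz, and the *cells* $C_j$ partition $\mathbb R^n$ up to null sets.

The set $\{v_\tau\le s\}$ is a box $\prod_kI_k(s)$, where $I_k(s)$ is defined by the constraints $h_j+\tau_j\le s$ with $k(j)=k$. Let $\xi_j(s)$ be the value of $x_{k(j)}$ at which $h_j+\tau_j=s$. Let $s_j\ge-\infty$ be the level above which $I_{k(j)}(s)$ has positive length. Put
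$$b_k(s)=\mu_k(I_k(s)),\qquad a_k(s)=\mu_k(I_k(s)\cap A_k),$$
$$\beta_j(s)=f_{k(j)}(\xi_j(s))\,\mathbf 1[s>s_j],\qquad \alpha_j(s)=\beta_j(s)\,\mathbf 1[\xi_j(s)\in A_{k(j)}].$$
For all but finitely many $s$, we have $\beta_j=-\partial b_{k(j)}/\partial\tau_j$ and $\alpha_j=-\partial a_{k(j)}/\partial\tau_j$.

**Excess.** We are interested in the likelihoods $e^{\mp\epsilon v_\tau}$, but the induction needs a larger class. A *weight* is a function $w(s)=\omega(s)\mathbf 1[s>s_0]$, where $s_0\in[-\infty,\infty)$ and $\omega$ is positive and twice continuously differentiable on $\mathbb R$, with $-K\le(\ln\omega)''\le0$ for some $K$. The weight is *strict* if also $(\ln\omega)''\le-1/K$. Weights grow at most exponentially. Regular densities, the function $\omega$ of a strict weight, and their first derivatives all have Gaussian decay.

For a weight $w$ and a level $\lambda\in(0,1]$, define the signed measure
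$$d\sigma=(\mathbf 1_A-\lambda)\,w(v_\tau)\,d\mu.$$
The *excess* of side $j$ is $e_j=\sigma(C_j)$. Slicing $C_j$ by the value $s$ of $v_\tau$ gives $e_j=\int\rho_j(s)\,ds$, where
$$\rho_j=w\cdot\Big(\alpha_j\prod_{k\ne k(j)}a_k-\lambda\,\beta_j\prod_{k\ne k(j)}b_k\Big).$$
We have $\alpha_j(s)=0$ for $s>\tau_j$, and $\rho_j(s)<0$ for all large $s$. In particular, $e_j<0$ if $w(v_\tau)$ vanishes almost everywhere on $C_j\cap A$, and also if $\lambda=1$.

Consider the following hypothesis:
$$e_j\ge0\ \text{ for every side } j \text{ with }\tau_j<T.\tag{H$_T$}$$
It implies that
$$\alpha_j(s)=\beta_j(s)\,\mathbf 1[s\le\tau_j]\quad\text{whenever }\tau_j<T.\tag{3}$$
This is clear if $\bar j$ does not exist. Otherwise, let $m=(\tau_j-\tau_{\bar j}-|A_{k(j)}|)/2$. Since $h_j+h_{\bar j}=-|A_{k(j)}|$, we have $h_{\bar j}\ge m$ on $C_{\bar j}$, and $h_{\bar j}\le m$ at $\xi_j(s)$ for $s\ge s_j$. If $m\ge0$, then $\tau_{\bar j}<\tau_j<T$ and $C_{\bar j}\cap A$ is null, contradicting $(\mathrm H_T)$. Hence $m<0$, so $\xi_j(s)$ satisfies the opposite constraint strictly for all $s\ge s_j$. This gives (3).

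**Safe sides.** Write $x\preceq_jx'$ if $h_j(x')-h_j(x)=\|x'-x\|$. A *$j$-test* is a bounded continuous function $\varphi$ on $\mathbb R^n$ such that $x\preceq_jx'$ implies $\varphi(x)\ge\varphi(x')$. Side $j$ is *safe* if
$$\int_{C_j}\varphi\,d\sigma\ge0\quad\text{for every nonnegative $j$-test }\varphi.$$
If $j$ is safe and $e_j=0$, then the inequality holds for all $j$-tests, since we may add a constant. Using tests that depend only on $h_j$ and approximate an indicator, we see that a safe side satisfies
$$H_j(u):=\int_{-\infty}^u\rho_j(s)\,ds\ge0\quad\text{for all }u.\tag{4}$$

Our goal is to show that the finitely many inequalities in $(\mathrm H_T)$ already make these sides safe. We first look at the common boundary of two cells. For sides $i,j$ of different attributes, put
$$e_{ij}=e_{ji}=\int w\cdot\Big(\alpha_i\alpha_j\prod_{k\ne k(i),k(j)}a_k-\lambda\,\beta_i\beta_j\prod_{k\ne k(i),k(j)}b_k\Big)ds.$$

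**Lemma 2.** If $j$ is safe and $\tau_j\le\tau_i$, then $e_{ij}\ge0$.

*Proof.* Let $k=k(i)$. For $s\le s_i$, both $\rho_j$ and the integrand of $e_{ij}$ vanish. For $s>s_i$, put $\chi=\beta_i/b_k$.

If $\alpha_j(s)>0$, then $s\le\tau_j\le\tau_i$. In this case either $\xi_i(s)\in A_k$, or $\xi_i(s)$ lies beyond the opposite endpoint and $a_k(s)=0$. Either way, $\alpha_i\ge\chi a_k$. Hence $e_{ij}\ge\int_{s_i}^\infty\chi\rho_j\,ds$.

The last integral converges absolutely, as $\chi|\rho_j|\le2w\beta_i\beta_j$. By Lemma 1(b), $\chi$ is nonnegative and nonincreasing, so each set $\{\chi>c\}$ is an initial segment of $(s_i,\infty)$. Writing $\chi=\int_0^\infty\mathbf 1[\chi>c]\,dc$ and applying (4) completes the proof. $\square$

Next, we show that sides of zero excess can be moved together without making their excess negative.

**Lemma 3.** Let $w$ be strict, and let all sides with offset below $T$ be safe. Let $J$ be a set of such sides, each with excess $0$. For all sufficiently small $\eta>0$, every side in $J$ has positive excess under the offsets $\tau+\eta\mathbf 1_J$.

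*Proof.* Fix $j\in J$, and substitute $s+\eta$ for $s$ in the integral for its new excess. This restores the offsets in $J$ and lowers all other offsets by $\eta$. Let $a_k^\eta,b_k^\eta,s_j^\eta$ refer to these lowered offsets. The new excess is
$$\int_{s^*(\eta)}^\infty\omega(s+\eta)\,f_{k(j)}(\xi_j(s))\Big(\mathbf 1[\xi_j(s)\in A_{k(j)}]\prod_{k\ne k(j)}a_k^\eta-\lambda\prod_{k\ne k(j)}b_k^\eta\Big)ds,$$
where $s^*(\eta)=\max(s_0-\eta,s_j^\eta)$ and $s_j^\eta$ is either $s_j$ or $s_j-\eta/2$.

Suppose that $s^*=s^*(0)$ is finite. Then $s^*(\eta)=s^*-c\eta$ for small $\eta$ and some $c\ge0$. We have $s^*<\tau_j$, since otherwise $e_j<0$. Together with the proof of (3), this puts $\xi_j(s^*)$ in the interior of $A_{k(j)}$. The integrand is therefore continuous near $(s,\eta)=(s^*,0)$.

The functions $a_k^\eta$, $b_k^\eta$ and $\omega(s+\eta)$ are bounded and Lipschitz in $\eta$, uniformly in $s$. By dominated convergence, the right derivative of the new excess at $\eta=0$ is
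$$c\,\rho_j(s^*+)\;+\sum_{i\notin J,\ k(i)\ne k(j)}e_{ij}\;+\int(\ln\omega)'\rho_j\,ds,$$
where the first term is absent if $s^*=-\infty$.

The first term is nonnegative by (4), because $\rho_j$ vanishes below $s^*$. Each $e_{ij}$ is nonnegative by Lemma 2, because whichever of $i,j$ has the smaller offset is safe. Since $e_j=0$, the function $H_j$ has Gaussian decay at both ends, and integration by parts turns the last term into $-\int(\ln\omega)''H_j\,ds$. This is strictly positive: $w$ is strict, $H_j\ge0$, and $H_j(u)=-\int_u^\infty\rho_j>0$ for large $u$. $\square$

We can now prove the main lemma. The proof shrinks a cell, removing one layer at a time, until it leaves $A$ only through its own side. Each removed layer is an instance of the same problem in one dimension less.

**Lemma 4.** For every weight and every $\lambda\in(0,1]$, hypothesis $(\mathrm H_T)$ implies that every side $i$ with $\tau_i<T$ is safe.

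*Proof.* We use induction on $n$, and for fixed $n$ we treat the sides in order of increasing offset. Fix $i$ with $\tau_i<T$. All sides with smaller offset may be assumed safe. Let $k(i)=n$ without loss of generality, and write a point as $(z,s)$ with $z=(x_1,\dots,x_{n-1})$ and $s=h_i(x)+\tau_i$. Then
$$(z,s)\preceq_i(z',s')\iff\|z-z'\|\le s'-s.$$

*The reduced problem.* Mark objects for the first $n-1$ attributes with $\circ$. We give them the strict weight $w^\circ=w\beta_i$, variable offsets $\pi\in\mathbb R^{S^\circ}$, and a variable level $\kappa$. Denote their excesses by $e_j^\circ(\pi,\kappa)$. These are continuous in $(\pi,\kappa)$ by dominated convergence. If $n=1$, then $z$ ranges over a single point, $S^\circ$ is empty, and $v_\pi^\circ=-\infty$.

Put
$$d\nu=w^\circ(s)\,ds\,d\mu^\circ(z),\qquad D=A^\circ\times(-\infty,\tau_i],\qquad E(\pi)=\{(z,s):v^\circ_\pi(z)\le s\}.$$
For $j\in S^\circ$, let $\pi_j^0=\tau_j$ and $\pi_j^1=\max(\tau_j,\tau_i)$. By (3), the restriction of $\sigma$ to $C_i$ equals the restriction of $(\mathbf 1_D-\lambda)\nu$ to $E(\pi^0)$. Let $\Pi=\{\pi:\pi^0\le\pi\le\pi^1\}$. Call $j$ *free* at $\pi$ if $\pi_j<\tau_i$. The only point of $\Pi$ without a free side is $\pi^1$.

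*Step 1: centering the test.* The section of $E(\pi)\cap D$ at height $s\le\tau_i$ is the box
$$\{z: h_j(z)\le\min(0,s-\pi_j)\ \forall j\in S^\circ\}.$$
At $s=\tau_i$ this is $F=\{z:h_j(z)\le\tau_i-\pi_j^1\ \forall j\in S^\circ\}$, for every $\pi\in\Pi$. All lower sections are contained in $F$. Hence $\mu^\circ(F)>0$, since otherwise $e_i<0$.

Let $\varphi$ be a nonnegative $i$-test, and let $\bar\varphi\ge0$ be the mean of $\varphi(\cdot,\tau_i)$ under $\mu^\circ(\cdot\mid F)$. Put $\psi=\varphi-\bar\varphi$ and
$$U(\pi)=\int_{E(\pi)\cap D}\psi\,d\nu,\qquad V(\pi)=\int_{E(\pi)}\psi\,d\nu,\qquad\Phi(\pi,\kappa)=\frac{U(\pi)}\kappa-V(\pi).$$
Then $\int_{C_i}\varphi\,d\sigma=\lambda\Phi(\pi^0,\lambda)+\bar\varphi e_i$. It suffices to prove that $\Phi(\pi^0,\lambda)\ge0$.

*Step 2: two sign conditions.* Take a section of $E(\pi)\cap D$ of positive measure, at height $s\le\tau_i$. Its endpoints are within $\tau_i-s$ of those of $F$. Applying Lemma 1(a) independently in each coordinate, we couple a point $z$ of the section with a point $z'$ of $F$ so that $(z,s)\preceq_i(z',\tau_i)$. Thus $\psi$ has nonnegative mean on the section, and
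$$U(\pi)\ge0\quad\text{for all }\pi\in\Pi.\tag{5}$$

The set $E(\pi^1)\setminus D$ has no points with $s\le\tau_i$. Its section at height $s>\tau_i$ is $F$ enlarged by $s-\tau_i$. The same coupling, now with the order reversed, shows that $\psi$ has nonpositive mean on this section. Hence $V(\pi^1)\le U(\pi^1)$, and by (5),
$$\Phi(\pi^1,\kappa)\ge0\quad\text{for all }\kappa\in(0,1].\tag{6}$$

*Step 3: the feasible set.* Let
$$\mathcal K=\{(\pi,\kappa)\in\Pi\times[\lambda,1]:\ e_j^\circ(\pi,\kappa)\ge0\text{ for every free }j\}.$$
The conditions can be written as $\max(\tau_i-\pi_j,0)\,e_j^\circ(\pi,\kappa)\ge0$, so $\mathcal K$ is compact.

We claim that $(\pi^0,\lambda)\in\mathcal K$. Let $j\in S^\circ$ satisfy $\tau_j<\tau_i$. Wherever $\alpha_j(s)>0$ we have $s\le\tau_j<\tau_i$, so $\alpha_i(s)=\beta_i(s)$ by (3). Therefore $e_j^\circ(\pi^0,\lambda)=e_{ij}$. This is nonnegative by Lemma 2, since $j$ is safe.

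*Step 4: shrinking the cell.* Fix $\gamma>0$, put $N(\pi,\kappa)=\kappa+\sum_j\pi_j$, and let $(\pi,\kappa)$ minimize the continuous function $\Phi-\gamma N$ over $\mathcal K$. We show that $\pi=\pi^1$. Suppose instead that some side is free, and let $J$ be the set of free sides with $e_j^\circ(\pi,\kappa)=0$.

If $J$ is empty, all free sides have positive excess, and so $\kappa<1$. A small increase of $\kappa$ stays in $\mathcal K$, increases $N$, and does not increase $\Phi$, by (5). This contradicts minimality.

Let $J$ be nonempty. The reduced problem satisfies $(\mathrm H_{\tau_i})$, so by induction on $n$ all its free sides are safe. For small $\eta>0$ we then have $(\pi+\eta\mathbf 1_J,\kappa)\in\mathcal K$. For sides in $J$ this follows from Lemma 3, and for the other free sides from continuity. Now write
$$\kappa\,\Phi(\pi,\kappa)=\int\int_{v_\pi^\circ(z)}^\infty\psi(z,s)\,(\mathbf 1_D(z,s)-\kappa)\,w^\circ(s)\,ds\,d\mu^\circ(z).$$
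The inner integrand is bounded. It is continuous in $s$ except at two fixed values, which $v_\pi^\circ$ takes with probability zero. For $j\in J$ and $z\in C_j^\circ\cap A^\circ$, we have $v_\pi^\circ(z)\le\pi_j<\tau_i$. Hence $\mathbf 1_D(z,v_\pi^\circ(z))=\mathbf 1_{A^\circ}(z)$ on $C_j^\circ$, and dominated convergence gives
$$\frac{d}{d\eta}\Big|_{0+}\Phi(\pi+\eta\mathbf 1_J,\kappa)=-\frac1\kappa\sum_{j\in J}\int_{C_j^\circ}\psi_j\,d\sigma^\circ,\qquad\psi_j(z)=\psi(z,h_j(z)+\pi_j).$$
If $z\preceq_jz'$, then $(z,h_j(z)+\pi_j)\preceq_i(z',h_j(z')+\pi_j)$. Thus $\psi_j$ is a $j$-test. Since $j$ is safe and has excess zero in the reduced problem, each integral in the sum is nonnegative. The right derivative of $\Phi-\gamma N$ is therefore at most $-\gamma|J|$, which again contradicts minimality.

So $\pi=\pi^1$. By minimality and (6),
$$\Phi(\pi^0,\lambda)\ge-\gamma\,\big(N(\pi^1,1)-N(\pi^0,\lambda)\big).$$
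Letting $\gamma\to0$ completes the proof. $\square$

### 4.3 The Multivariate Case: AND-events

For $\theta\in\{\epsilon,-\epsilon\}$, define
$$P_\theta(\tau)=\mathrm{Post}(e^{-\theta v_\tau})=\frac{\int e^{-\theta s}\,d\big(\prod_ka_k(s)\big)}{\int e^{-\theta s}\,d\big(\prod_kb_k(s)\big)}.\tag{7}$$
Adding a constant to all offsets does not change $P_\theta$. We therefore let $\tau$ range over the compact set
$$\mathcal T=\{\tau\in[-\infty,0]^S:\max_j\tau_j=0\},$$
where an offset $-\infty$ deletes its term from $v_\tau$. On $\mathcal T$ we have $|v_\tau(x)|\le\|x\|+\mathrm{const}$, so $P_\theta$ is continuous by (2). Put
$$P^+=\max_{\tau\in\mathcal T}P_\epsilon(\tau),\qquad P^-=\min_{\tau\in\mathcal T}P_{-\epsilon}(\tau).$$

Let the priors be regular. Take $w(s)=e^{-\theta s}$ and $\lambda=P_\theta(\tau)$. Differentiating (7) gives
$$\frac{\partial P_\theta}{\partial\tau_j}=\frac{-\theta\,e_j}{\int e^{-\theta v_\tau}d\mu}.$$
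At a stationary point $\tau\in\mathbb R^S$, all excesses thus vanish, and Lemma 4 with $T=\infty$ shows that all sides are safe.

Let $\ell$ be admissible, and put $\varphi_j=\ell\,e^{\theta(h_j+\tau_j)}$. Then
$$\int\ell\,(\mathbf 1_A-\lambda)\,d\mu=\sum_j\int_{C_j}\varphi_j\,d\sigma.\tag{8}$$
If $x\preceq_jx'$, then $|\ln\ell(x')-\ln\ell(x)|\le\epsilon\,(h_j(x')-h_j(x))$. This gives two cases.

1. For $\theta=\epsilon$, the function $-\min(\varphi_j,M)$ is a $j$-test for every $M>0$. Letting $M\to\infty$, we see that each term of (8) is nonpositive. Hence $\mathrm{Post}(\ell)\le P_\epsilon(\tau)$.
2. For $\theta=-\epsilon$, the function $\min(\varphi_j,M)$ is a $j$-test, and each term of (8) is nonnegative. Hence $\mathrm{Post}(\ell)\ge P_{-\epsilon}(\tau)$.

A stationary point is therefore optimal among all admissible likelihoods. In App. A we check that one exists.

Sometimes it can be written down directly. Call $(\mu,A)$ *symmetric* if, after a translation, the signed permutations of coordinates that preserve $\mu$ and $A$ act transitively on the sides. In this case, at $\tau=0$ the excesses are equal and sum to zero, so $\tau=0$ is stationary.

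App. B extends the two bounds, and the optimality of $\tau=0$ in the symmetric case, to all log-concave priors. Together with Sec. 3.2, this proves our main result.

**Theorem 1.** Let $x_1,\dots,x_n$ be independent with log-concave densities satisfying (2). Let $A$ be a box as above, and $p=\mu(A)$. Over all $\epsilon$-DP mechanisms and all sets of outputs, the posterior probability of $A$ has supremum $P^+$ and infimum $P^-$. Each is approached by a Laplace mechanism $\mathcal M_{v_\tau}$. Consequently, $\epsilon$-DP bounds the guessing advantage of $A$ by $\delta$ **if and only if**
$$\max(P^+-p,\ p-P^-)\le\delta.$$
For regular priors, every stationary point of $P_\epsilon$ has value $P^+$, and every stationary point of $P_{-\epsilon}$ has value $P^-$. If $(\mu,A)$ is symmetric, then $P^\pm=P_{\pm\epsilon}(0)$.

The class of $\epsilon$-DP mechanisms grows with $\epsilon$, so the threshold value of $\epsilon$ can be located by bisection.

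In particular, let the variables $x_k-t_k$ be identically distributed and symmetric about zero, and let all precisions equal $r$. With $g(s)=\Pr[|x_k-t_k|\le s]$, we get
$$P^\pm=\frac{\int_0^re^{\mp\epsilon s}\,d(g(s)^n)}{\int_0^\infty e^{\mp\epsilon s}\,d(g(s)^n)}.\tag{9}$$

### 4.4 The Multivariate Case: OR-events

Here we can also allow vector attributes, such as locations. Let the $x_k\in\mathbb R^{m_k}$ be independent with log-concave densities $f_k$. Let each $\mathbb R^{m_k}$ carry a norm $|\cdot|_k$, and put $\|x\|=\max_k|x_k|_k$. The attacker wins on
$$A_\vee=\{x:\ |x_k-t_k|_k\le r_k\text{ for some }k\}.$$

Write $x_k=t_k+z_k\zeta_k$ with $z_k>0$ and $|\zeta_k|_k=1$. Conditionally on the directions $\zeta$, the radii $z_k$ are independent. Their densities are proportional to $z^{m_k-1}f_k(t_k+z\zeta_k)$ on $(0,\infty)$, and hence are log-concave. They satisfy (2) for almost every $\zeta$. For fixed $\zeta$, an admissible function of $x$ is an admissible function of $z$.

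Up to a null set, the attacker loses exactly when $z$ lies in the box $\prod_k[r_k,\infty)$. Theorem 1 applies to this box, and for it $-v_\tau$ equals the $1$-Lipschitz function
$$u_\tau(x)=\min_k\,(|x_k-t_k|_k-r_k-\tau_k).$$
Let $Q_\theta^\zeta(\tau)$ be the posterior of $A_\vee$ for the likelihood $e^{-\theta u_\tau}$ and the prior $\mu(\cdot\mid\zeta)$. Taking complements in Theorem 1, every posterior of $A_\vee$ conditional on $\zeta$ lies between $\min_\tau Q^\zeta_{-\epsilon}(\tau)$ and $\max_\tau Q^\zeta_\epsilon(\tau)$. The unconditional posterior is a weighted average of the conditional ones.

If each $f_k$ depends only on $|x_k-t_k|_k$, then $z$ is independent of $\zeta$. In that case $Q_\theta^\zeta(\tau)$ equals the unconditional posterior for $e^{-\theta u_\tau}$, which $\mathcal M_{u_\tau}$ approaches by Sec. 3.2. We have proved the following.

**Theorem 2.** In this setting, assume (2). For every $\epsilon$-DP mechanism, every posterior probability of $A_\vee$ lies between
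$$Q^-=\operatorname*{ess\,inf}_\zeta\ \min_{\tau\in\mathcal T}Q_{-\epsilon}^\zeta(\tau)\qquad\text{and}\qquad Q^+=\operatorname*{ess\,sup}_\zeta\ \max_{\tau\in\mathcal T}Q_\epsilon^\zeta(\tau).$$
If each $f_k$ depends only on $|x_k-t_k|_k$, then both bounds are sharp. In that case, $\epsilon$-DP bounds the advantage of $A_\vee$ by $\delta$ if and only if $\max(Q^+-\mu(A_\vee),\ \mu(A_\vee)-Q^-)\le\delta$.

The same argument with the box $\prod_k(-\infty,r_k]$ gives the corresponding statement for an AND of vector attributes.

## 5 Examples

In all examples, $\delta=0.1$.

### 5.1 One normal attribute

Let $x\sim\mathcal N(t,\sigma^2)$, and let $\Psi$ be the upper tail of the standard normal distribution. Completing the square in (9) gives
$$P^\pm=1-\frac{\Psi(r/\sigma\pm\epsilon\sigma)}{\Psi(\pm\epsilon\sigma)}.$$
The salary example of [12] has $\sigma\approx235.7$ and $r=100$. For a guess at the mean, $p\approx0.33$, and the threshold is $\epsilon\approx0.52/\sigma\approx0.0022$. The value $0.0038$ reported there is too large: it permits an advantage of about $0.17$.

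### 5.2 Many uniform attributes

We return to the example of the introduction, where $g(s)=s$ on $[0,1]$ and $p=r^n=1/2$. Since $q\le1$ and $a>r$, the right side of (1) is at most $\ln(3/2)/r\approx0.41\cdot2^{1/n}$. By (9),
$$P^\pm=\frac{\int_0^re^{\mp\epsilon s}s^{n-1}ds}{\int_0^1e^{\mp\epsilon s}s^{n-1}ds}.$$
Let $\epsilon=cn$ with $0<c<1$. The function $s^\epsilon e^{-\epsilon s}$ is increasing on $[0,1]$. Comparing $e^{\mp\epsilon s}$ with $s^{\mp\epsilon}$ therefore gives
$$P^+\le r^{n-\epsilon}=2^{c-1},\qquad P^-\ge r^{n+\epsilon}=2^{-c-1}.$$
Thus $c=\log_21.2$ is safe for every $n$. Substituting $y=s^n$ and using dominated convergence, we get $P^+\to2^{c-1}$ as $n\to\infty$. The threshold is therefore $(1+o(1))\,n\log_21.2$, larger than (1) by a factor of order $n$.

### 5.3 Many normal attributes

In the previous example the prior is bounded, and a coupling as in [17] would also give $\epsilon$ of order $n$. For normal priors, neither that argument nor bounds based on the diameter give any positive $\epsilon$.

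Let the attributes be standard normal, let $t=0$, and choose $r$ with $g(r)^n=1/2$, so that $r^2\sim2\ln n$. Then (1) again allows at most $\ln(3/2)/r$, which tends to zero. We show that the true threshold tends to infinity.

Put $Z=\|x\|$, $\Lambda(s)=-n\ln g(s)$ and $W=\Lambda(Z)/\ln2$. The variable $\Lambda(Z)$ is standard exponential, and $A=\{W\ge1\}$. Using $-g\ln g\le1-g$ and the usual normal tail bound, we have
$$-(\ln\Lambda)'(s)\ge\frac{g'(s)}{1-g(s)}\ge s.$$
Hence $|\ln W|\ge|Z^2-r^2|/2\ge r|Z-r|/2$. For $\epsilon=cr$ with $0<c<1/2$, formula (9) gives
$$\frac{P^+}{1-P^+}\le\frac{\mathbb E[W^{2c};W\ge1]}{\mathbb E[W^{2c};W<1]},\qquad\frac{P^-}{1-P^-}\ge\frac{\mathbb E[W^{-2c};W\ge1]}{\mathbb E[W^{-2c};W<1]}.$$
The right sides do not depend on $n$ and tend to $1$ as $c\to0$. So $\epsilon=cr$ is safe for an absolute constant $c>0$. This improves on (1) by a factor $\Omega(\log n)$.

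## 6 Conclusion

For independent log-concave attributes, we have determined exactly which $\epsilon$ bounds the advantage of an AND of approximations, and which mechanisms are the worst. No conversion that uses only the DP guarantee and the prior can allow a larger $\epsilon$. A particular mechanism may of course leak less than the worst one.

Our bounds for OR-events hold for every guess, but we have proved them sharp only for priors symmetric about the guess. Exact values for other OR-events, for general Boolean expressions and for discrete attributes are left for future work.

## References

1. M. Bagnoli, T. Bergstrom. Log-concave probability and its applications. *Economic Theory* 26, 2005.
2. J. Bailie, R. Gong. Differential privacy: general inferential limits via intervals of measures. ISIPTA 2023.
3. B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P 2022.
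4. K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS 2013.
5. C. Dwork. Differential privacy. ICALP 2006.
6. A. Ghosh, R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. ITCS 2017; arXiv:1603.01508.
7. P. Guerra-Balboa, A. Sauer, H. H. Arcolezi, T. Strufe. Understanding disclosure risk in differential privacy with applications to noise calibration and auditing. *PVLDB* 19, 2026.
8. J. Hayes, S. Mahloujifar, B. Balle. Bounding training data reconstruction in DP-SGD. NeurIPS 2023.
9. O. Kallenberg. *Foundations of Modern Probability*. Springer, 2nd edition, 2002.
10. Z. Kazan, J. P. Reiter. Prior-itizing privacy: a Bayesian approach to setting the privacy budget in differential privacy. NeurIPS 2024.
11. B. Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. NeurIPS 2025.
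12. P. Laud, A. Pankova. Interpreting epsilon of differential privacy in terms of advantage in guessing or approximating sensitive attributes. arXiv:1911.12777, 2019. A later version appeared at IEEE CSF 2022.
13. J. Lee, C. Clifton. How much is enough? Choosing $\epsilon$ for differential privacy. ISC 2011.
14. P. Mukherjee, S. Lokam. On the query complexity of training data reconstruction in private learning. arXiv:2303.16372.
15. R. Y. Pathiraja, J. P. Reiter. Setting the privacy budget in differential privacy by bounding adversaries' odds of learning sensitive information. arXiv:2607.04004.
16. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
17. S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD 2017.
18. M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.

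## A Existence of a Stationary Point

Let the priors be regular. Let $\tau\in\mathcal T$ maximize $P_\theta$ if $\theta=\epsilon$, or minimize it if $\theta=-\epsilon$, and put $\lambda=P_\theta(\tau)\in(0,1)$. It suffices to show that all offsets are finite, since $\tau$ is then an extremum over $\mathbb R^S$.

The function
$$G(\tau')=\frac1\theta\int e^{-\theta v_{\tau'}}(\mathbf 1_A-\lambda)\,d\mu$$
is continuous and nonpositive on $\mathcal T$, and it vanishes at $\tau$. Its derivative in a finite offset $\tau_j'$ is $-e_j$.

Suppose that $\tau_j=-\infty$, and let $R$ be the nonempty set of sides with finite offsets. Replace $\tau_j$ by $-u$. We show that $e_j<0$ for all large $u$. Then $G$ strictly increases as the offset rises from $-\infty$, and so becomes positive, a contradiction.

If $\bar j\in R$, then $h_j>0$ on $C_j$ for large $u$, and we are done. Otherwise, under $e^{-\theta v}d\mu$ restricted to $C_j$, the variable $h=h_j(x)$ has density proportional to $q(h)B(h-u)$. Here $q$ is positive, integrable and independent of $u$, and
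$$B(s)=\mu\big(\max_{i\in R}(h_i+\tau_i)\le s\big).$$
If $B(-u)=0$, then $C_j\cap A$ is null. If not, the fraction of the mass of $C_j$ that lies in $A$ is at most
$$\frac{B(-u)}{B(1-u)}\cdot\frac{\int q}{\int_1^\infty q}.$$
The function $B$ is a nonempty product of factors $b_k$. Each factor either vanishes for very negative $s$ or is a tail of a regular density. For such a tail, $b_k(-u)/b_k(1-u)\to0$, because $|(\ln f_k)'|\to\infty$ at both ends of the line. The fraction is thus eventually smaller than $\lambda$, which means $e_j<0$.

## B Removing the Regularity Assumption

Let $N_m$ be a centered normal vector with covariance $I/m$, and let $\gamma_m$ be the density of one of its coordinates. Let $\mu^{(m)}$ be the product of the densities proportional to $(f_k*\gamma_m)(x)\,e^{-x^2/m}$.

A convolution of log-concave functions is log-concave [16]. Direct differentiation shows that $(\ln(f_k*\gamma_m))''$ equals $-m$ plus $m^2$ times a conditional variance, so it is at least $-m$. Hence the new densities are regular. They converge to $f_k$ almost everywhere, and their normalizing constants tend to $1$. Moreover,
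$$\int e^{\epsilon\|x\|}d\mu^{(m)}\le(1+o(1))\,\mathbb E\,e^{\epsilon\|N_m\|}\int e^{\epsilon\|x\|}d\mu=(1+o(1))\int e^{\epsilon\|x\|}d\mu.$$
By the lemmas of Fatou and Scheffé (see e.g. [9]), $\int e^{\epsilon\|x\|}\,d|\mu^{(m)}-\mu|\to0$.

An admissible function, divided by its value at the origin, lies between $e^{-\epsilon\|x\|}$ and $e^{\epsilon\|x\|}$. Therefore $\mathrm{Post}(\ell)$ under $\mu^{(m)}$ converges to its value under $\mu$, uniformly over admissible $\ell$. In particular $P^+$ and $P^-$ converge, and the inequalities $P^-\le\mathrm{Post}(\ell)\le P^+$ pass to the limit. In the symmetric case we translate first. The approximations are then symmetric too, and $P^\pm=P_{\pm\epsilon}(0)$ passes to the limit as well.

## C Priors That Are Not Log-Concave

Independence alone is not enough for Theorem 1. Let $x_1$ be uniform on $\{0,1\}$. Let $x_2$ independently take the values $0,2,3$ with probabilities $\frac25,\frac25,\frac15$. Let $A=\{x_1\le0,\ x_2\le2\}$ and $q=e^{-\epsilon}$.

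Write an admissible likelihood as $q^{v}$, normalized so that $v(0,0)=0$, and put $b=v(0,2)\in[-2,2]$. Given $b$, the posterior is largest exactly when $v$ takes its largest possible values at the four points outside $A$:
$$v(1,0)=\min(1,b+2),\qquad v(1,2)=\min(2,b+1),\qquad v(0,3)=v(1,3)=b+1.$$
The posterior odds are then
$$\frac{1+q^b}{q^{\min(1,b+2)}+q^{\min(2,b+1)}+q^{b+1}}.$$
Checking the intervals $[-2,-1]$, $[-1,1]$ and $[1,2]$ separately, we find that this is strictly increasing for $b\le1$ and strictly decreasing for $b\ge1$. The unique optimum on the support thus has $v(1,0)=v(0,2)=1$ and $v(1,2)=2$. Every $v_\tau$, however, satisfies $v_\tau(1,2)\le\max(v_\tau(1,0),v_\tau(0,2))$. For this prior, the worst posterior is therefore strictly larger than $P^+$.
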